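# Convex hull results for a warehouse shared by two or more products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow cover inequalities describe the convex hull of the one-product warehouse problem with fixed costs. We ask what happens when other products compete for the same space. For two products, when initially one of them is out of stock or the warehouse is full, we give a complete linear description in the original variables and a separation algorithm that uses a linear number of arithmetic operations. The coefficients arise by repeated subdivision of the unit interval, and in facets their ratios can be exponential in the number of periods. If the number of products is unrestricted, the face lattice of every rational polytope occurs as an interval in the face lattice of the hull, even with only one product initially in stock. If many products are in stock, the smallest extended formulation can be exponential in their number.

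*Keywords:* Warehouse problem, Multiple products, Convex hull, Facets, Separation, Extended formulation

## 1. Introduction

In the warehouse problem of Cahn [1], a merchant with limited storage space buys and sells at known prices. Charnes and Cooper [2] and Eastman [3] allowed several products to share the space. We study this model with a fixed cost for each purchase and each sale.

There are $n$ periods, $m$ products and a capacity $B>0$. Product $i$ has initial stock $S_i\ge 0$, and $S_0=B-\sum_{i=1}^m S_i\ge0$ is the space that is initially empty. Let $x^i_t$, $y^i_t$ and $s^i_t$ be the purchase, sale and closing stock of product $i$ in period $t$, and let $z^i_t$ and $w^i_t$ be the set-up variables. The feasible set $X$ is given by $s^i_0=S_i$ and, for all $i$ and $t$,

$$s^i_{t-1}+x^i_t=y^i_t+s^i_t,\qquad y^i_t\le s^i_{t-1},\qquad \textstyle\sum_j s^j_t\le B, \tag{1}$$

$$0\le x^i_t\le Bz^i_t,\qquad 0\le y^i_t\le Bw^i_t,\qquad z^i_t,w^i_t\le 1, \tag{2}$$

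$$z^i_t,\ w^i_t\ \text{ integer}. \tag{3}$$

The variant without fixed selling costs corresponds to the face $w=1$ of $\operatorname{conv}(X)$.

For $m=1$, Wolsey and Yaman [4] proved that $\operatorname{conv}(X)$ is obtained by adding flow cover inequalities. They later treated paths with constant trading capacities [5]. Bansal and Günlük [6] gave algorithms and extended formulations for models with trading bounds, and Morales [7] studied the polytope of a storage unit that cannot charge and discharge simultaneously. All of these papers concern one product. We know of no polyhedral study of (1)–(3) for $m\ge2$.

The set $X$ is an uncapacitated fixed-charge flow set with one sink, and we use several known ideas about such sets. Their extreme flows are trees (Zangwill [8]). One can optimize over them by dynamic programming on subsets of sources [9,10], and such recursions yield extended formulations [11]. For two terminals, Ball, Liu and Pulleyblank [12] studied the Steiner tree polyhedron by projecting a three-path formulation. Our Proposition 1 adapts that formulation to include the continuous flows. An earlier complete description with exponentially growing coefficients is that of the orbisack (Kaibel and Loos [13]).

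Without fixed costs, extra products merely enlarge a shortest path problem [3]. One might therefore expect flow covers, or a similar family with few distinct coefficients, to remain sufficient. We show that this fails for two products, and we find the inequalities that are needed. The proof has three steps:

1. we express membership in the hull as the existence of a distribution on pairs of paths;
2. we eliminate this distribution by duality, obtaining inequalities indexed by node labels;
3. we show by a counting argument that finitely many explicit labellings suffice.

### 1.1. Main results

Each positive number among $S_0,\dots,S_m$ is called a *lot*. With one lot, (1)–(2) already describe the hull (Section 2).

Let $m=2$ and suppose that there are two lots. Up to symmetry, $S_1=a$ with $0<a<B$, and with $b=B-a$ we are in one of two cases.

- **Case E:** $S_0=b$ and $S_2=0$. This is the setting of [4] with a second product on the market.
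- **Case F:** $S_2=b$ and $S_0=0$. The warehouse starts full.

We use the abbreviations

$$e_t=B-\textstyle\sum_i s^i_t,\quad r^i_t=s^i_{t-1}-y^i_t,\quad y^i_{n+1}=s^i_n,\quad \bar x^i_t=Bz^i_t-x^i_t,\quad \bar y^i_t=Bw^i_t-y^i_t .$$

Let $d\in\{a,b\}$. If $f$ is a purchase or a sale in one of the periods $1,\dots,n$, put

$$\langle f\rangle_d=\min\{f/d,\ \bar f/(B-d)\}.$$

If $f$ is $r^i_t$ or $y^i_{n+1}$, put $\langle f\rangle_d=f/d$.

A *labelling* consists of numbers $u_t,v_t\in[0,1]$ for $t=0,\dots,n$ and nonempty intervals $J_t=[\alpha_t,\beta_t]\subseteq[0,1]$ for $t=1,\dots,n+1$. We require $u_0=0$, together with $\alpha_1=1$ in Case E and $v_0=1$ in Case F. Its inequality is

$$\Phi:=\sum_{t=1}^{n+1}\phi_t+\sum_{t=1}^{n}\rho(J_t,J_{t+1})\,e_t\ \ge\ 1. \tag{4}$$

Here

$$\rho(J_t,J_{t+1})=\max\Big\{0,\ \frac{\beta_{t+1}-\beta_t}{a},\ \frac{\alpha_t-\alpha_{t+1}}{b}\Big\},$$

$$\begin{aligned}\phi_t={}&(\beta_t-u_{t-1})^+\langle y^1_t\rangle_a+(v_{t-1}-\alpha_t)^+\langle y^2_t\rangle_b\\
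&+(u_t-u_{t-1})^+\langle r^1_t\rangle_a+(v_{t-1}-v_t)^+\langle r^2_t\rangle_b\\
&+(u_t-\beta_t)^+\langle x^1_t\rangle_a+(\alpha_t-u_t)^+\langle x^1_t\rangle_b\\
&+(v_t-\beta_t)^+\langle x^2_t\rangle_a+(\alpha_t-v_t)^+\langle x^2_t\rangle_b ,\end{aligned}$$

and $\phi_{n+1}$ consists of the first line only. Inequality (4) is equivalent to the linear inequalities obtained by selecting one term from each minimum.

The *centre* of $J=[\alpha,\beta]$ is $\omega(J)=(a\alpha+b\beta)/B$. A labelling is *admissible* if all $u_t$ and $v_t$, as well as $\alpha_{n+1}$ and $\beta_{n+1}$, are 0 or 1, and each $t=1,\dots,n$ satisfies one of

$$\alpha_t\in\{0,\alpha_{t+1}\}\ \text{ and }\ \beta_t\in\{\beta_{t+1},1\}, \tag{5}$$

$$\alpha_t=\beta_t\in\{0,\ 1,\ \alpha_{t+1},\ \beta_{t+1},\ \omega(J_{t+1})\}. \tag{6}$$

Thus the intervals are generated backwards in time, with at most nine choices at each step.

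**Theorem 1.** *For two products, in Cases E and F, $\operatorname{conv}(X)$ is described by (1), (2) and the inequalities (4) of the admissible labellings.*

The choice $\omega(J_{t+1})$ is the only source of fractional labels. To isolate its effect, take Case E with $n=2L+2$ and $L\ge1$, and put $J_{2L+1}=[0,1]$. For $j=L,\dots,1$, let $\theta_j=\omega(J_{2j+1})$ and $J_{2j}=\{\theta_j\}$. If $j\ge2$, let $J_{2j-1}$ be either $[0,\theta_j]$ or $[\theta_j,1]$. For $a=b$ one such sequence is

$$[0,1],\quad\{\tfrac12\},\quad[\tfrac12,1],\quad\{\tfrac34\},\quad[0,\tfrac34],\quad\{\tfrac38\},\ \dots$$

Complete the labelling by $J_1=\{1\}$, $J_n=J_{n+1}=\{0\}$, $u\equiv0$, $v_n=0$ and $v_t=1$ for $t<n$. One linearization of (4) is then

$$\begin{aligned}&\frac{y^1_1+\bar x^1_1+\bar y^2_n}{a}+\frac{(1-\theta_1)e_1+r^2_n}{b}+\sum_{j=1}^L\frac{\beta_{2j+1}-\alpha_{2j+1}}{B}\,e_{2j}\\
&\quad+\sum_{t=2}^{n-1}\Big(\frac{\beta_t\bar y^1_t+(1-\beta_t)\bar x^2_t}{b}+\frac{(1-\alpha_t)\bar y^2_t+\alpha_t\bar x^1_t}{a}\Big)\ \ge\ 1.\end{aligned} \tag{7}$$

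**Theorem 2.** *For two products in Case E with $n=2L+2$, all $2^{L-1}$ inequalities (7) define facets. With $\kappa=B/\min\{a,b\}\ge2$, the largest ratio of two nonzero set-up coefficients in a facet lies between $\kappa^{n/2-1}$ and $\kappa^{n/2+1}$.*

**Theorem 3.** *For two products, in Cases E and F, the separation problem for $\operatorname{conv}(X)$ can be solved with $O(n)$ arithmetic operations and comparisons.*

The last two results let the number of products grow.

**Theorem 4.** *Let $B=2$, $S_1=1$ and $S_i=0$ for $i\ge2$. For every rational polytope there are $m$ and $n$ such that its face lattice is isomorphic to an interval in the face lattice of $\operatorname{conv}(X)$.*

**Theorem 5.** *With $k$ lots, $\operatorname{conv}(X)$ has an extended formulation of size $O(3^kmn)$. For even $k$ there are instances with $k$ lots, $m=k+1$ and $n=\binom k2$ for which every extended formulation has size $2^{\Omega(k)}$. When $m$ is part of the input, linear optimization over $X$ is strongly NP-hard.*

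The upper bound in Theorem 5 is an application of [9–11], included for comparison with the lower bound.

Section 2 describes the extreme points. Theorem 1 is proved in Section 3, Theorems 2 and 3 in Section 4, and Theorems 4 and 5 in Section 5. Section 6 returns to flow covers and lists the cases left open.

## 2. Extreme points and a path formulation

Let $D$ be the acyclic network with product nodes $(i,t)$ for $t=0,\dots,n$, space nodes $h_1,\dots,h_{n+1}$, and the following arcs.

| Type | Arc | Flow | Range |
|---|---|---|---|
| holding | $(i,t-1)\to(i,t)$ | $r^i_t$ | $1\le t\le n$ |
| sale | $(i,t-1)\to h_t$ | $y^i_t$ | $1\le t\le n+1$ |
| purchase | $h_t\to(i,t)$ | $x^i_t$ | $1\le t\le n$ |
| space | $h_t\to h_{t+1}$ | $e_t$ | $1\le t\le n$ |

Node $(i,0)$ has supply $S_i$, node $h_1$ has supply $S_0$, and the sink $h_{n+1}$ has demand $B$. Constraints (1) with $x,y\ge0$ say exactly that these quantities form a nonnegative flow $f$. We name arcs by their flow variables. If an arc $g$ has a set-up variable $\zeta_g$, we write $\bar f_g=B\zeta_g-f_g$.

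Fix the set-up variables at binary values. No arc can carry more than $B$, so the open arcs are uncapacitated and the support of an extreme flow is a forest. As there is only one sink, each node has at most one outgoing arc with positive flow. Hence each lot follows a path, and lots that meet stay together.

**Remark 1.** Suppose that a random feasible flow has mean $f$ and uses each set-up arc $g$ with probability at most $\zeta_g\le1$. Then $(f,\zeta)\in\operatorname{conv}(X)$. Indeed, open every used arc, and open each unused arc with the conditional probability that brings the total to $\zeta_g$. With one lot, applying this to a path decomposition of $f/B$ shows that (1)–(2) describe the hull.

Now let $m$ be arbitrary, with two lots of sizes $a$ and $b$. A *fork* is a pair $(P,Q)$ of directed paths that start at the sources of these lots, end at the same node, and have no other common node. One of the paths may have no arcs.

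An extreme flow carries $a$ on $P$, $b$ on $Q$, and $B$ on a *tail* leading from the common node to the sink. We call such a flow, with exactly its used arcs set up, a *plan*.

**Proposition 1.** *With two lots, a point satisfying (1)–(2) lies in $\operatorname{conv}(X)$ if and only if there is a random fork for which $p_g=\Pr(g\in P)$ and $q_g=\Pr(g\in Q)$ satisfy*

$$ap_g+bq_g\le f_g\ \text{ on all arcs},\qquad bp_g+aq_g\le\bar f_g\ \text{ on all set-up arcs}. \tag{8}$$

**Proof.** The condition is convex, and it holds at each extreme point with the fork of that point.

Conversely, under (8), $f'=(f-ap-bq)/B$ is a nonnegative flow to the sink. Its supply at any other node is the probability that the fork ends there. A path decomposition of $f'$ therefore extends the random fork to a random plan with mean flow $f$. This plan uses a set-up arc $g$ with probability

$$p_g+q_g+f'_g=(f_g+bp_g+aq_g)/B\le\zeta_g .$$

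Remark 1 applies. □

## 3. Proof of the convex hull result

In this section $m=2$, and Case E or F holds. All terms of $\Phi$ are nonnegative at points satisfying (1)–(2). Theorem 1 follows from the next three propositions.

*Validity*

**Proposition 2.** *Inequality (4) is valid for $\operatorname{conv}(X)$ for every labelling.*

**Proof.** Since $\Phi$ is concave in the point, it suffices to consider an extreme point. Let $(P,Q)$ be its fork.

We claim that, apart from their common last node, $P$ has no node of product 2 and $Q$ has no node of product 1. Consider the first period $t$ in which either path enters such a node. Suppose that $P$ uses $h_t\to(2,t)$. Then $Q$ avoids $h_t$, so it uses a holding arc of period $t$. By the choice of $t$, this arc is $(2,t-1)\to(2,t)$. Thus $(2,t)$ is the common last node. The case in which $Q$ uses $h_t\to(1,t)$ is symmetric.

Give $(1,t)$ the label $u_t$ and $(2,t)$ the label $v_t$. Give $h_t$ the label $\beta_t$ on $P$ and $\alpha_t$ on $Q$. We have $\langle f\rangle_a=1$ on the holding, sale and purchase arcs of $P$, and $\langle f\rangle_b=1$ on those of $Q$.

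By the claim and the definition of $\rho$, each arc of $P$ contributes to $\Phi$ at least the increase of the label along it. Each arc of $Q$ contributes at least the decrease. The labels on $P$ start at 0, those on $Q$ start at 1, and the last label on $P$ is at least the last label on $Q$. Hence $\Phi\ge1$. □

*Elimination of the random fork*

**Proposition 3.** *If a point satisfies (1)–(2) and is not in $\operatorname{conv}(X)$, then some labelling has $\Phi<1$ at that point.*

**Proof.** Apply Farkas' lemma to (8). We obtain $\mu,\sigma\ge0$, with $\sigma_g=0$ on arcs without a set-up, such that

$$\sum_g(\mu_gf_g+\sigma_g\bar f_g)<1\le\ell(P)+\ell'(Q)\quad\text{for every fork }(P,Q), \tag{9}$$

where $\ell=a\mu+b\sigma$ and $\ell'=b\mu+a\sigma$.

Let $d$ be the $\ell$-distance from the first source and $d'$ the $\ell'$-distance from the second. Two paths to the same node, cut at their first common node, form a fork. So $d+d'\ge1$ at every node. Put $U=\min\{1,d\}$ and $V=\max\{0,1-d'\}$. Then $V\le U$. Along an arc $g$, $U$ increases by at most $\ell_g$ and $V$ decreases by at most $\ell'_g$.

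Define a labelling by

$$u_t=U(1,t),\qquad v_t=V(2,t),\qquad J_t=[V(h_t),U(h_t)].$$

Every coefficient of $\langle f_g\rangle_a$ in (4) is at most $\ell_g$, and every coefficient of $\langle f_g\rangle_b$ is at most $\ell'_g$. For $(v_t-\beta_t)^+$ and $(\alpha_t-u_t)^+$ this uses $V\le U$. Both $\ell_g\langle f_g\rangle_a$ and $\ell'_g\langle f_g\rangle_b$ are at most $\mu_gf_g+\sigma_g\bar f_g$.

A purchase arc occurs in two terms of $\phi_t$, but at most one of their coefficients is positive because $\alpha_t\le\beta_t$. On a space arc $g$, the coefficient $\rho$ is at most $\mu_g$. Summing over the arcs and using (9) gives $\Phi<1$. □

*Reduction to admissible labellings*

**Proposition 4.** *At any point satisfying (1)–(2), the minimum of $\Phi$ over all labellings is attained by an admissible labelling.*

**Proof.** Form a digraph $H$ with one node for each of the symbols $u_t,v_t,\alpha_t,\beta_t$. Its arcs are the following, whenever both ends exist:

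- forward arcs $u_{t-1}\to u_t$, $\ u_{t-1}\to\beta_t$, $\ \beta_t\to u_t$, $\ \beta_t\to\beta_{t+1}$;
- crossing arcs $u_t\to\alpha_t$, $\ \beta_t\to\alpha_t$, $\ \beta_t\to v_t$;
- backward arcs $v_t\to v_{t-1}$, $\ \alpha_t\to v_{t-1}$, $\ v_t\to\alpha_t$, $\ \alpha_{t+1}\to\alpha_t$.

The origin is $u_0$. The destination is $\alpha_1$ in Case E and $v_0$ in Case F. Every path between them consists of a forward part, one crossing arc and a backward part.

The *rise* of an arc $\xi\to\eta$ is $(\eta-\xi)^+$. A labelling is an assignment of values in $[0,1]$ with 0 at the origin, 1 at the destination, and no rise on the arcs $\beta_t\to\alpha_t$. The function $\Phi$ is convex in the labelling and is a nondecreasing function of the rises.

Among the minimizers of $\Phi$, take those with the smallest total rise. They form a nonempty compact convex set. Fix an extreme point of this set. We show that it is admissible.

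**Step 1.** *Every arc with positive rise lies on an origin–destination path along which the labels never decrease.*

Otherwise every origin–destination path through this arc has total rise greater than 1. Use the rises as lengths, and shorten this arc slightly so that all origin–destination paths still have length at least 1. The distances from the origin, truncated at 1, form a new labelling. No rise has increased and one has decreased, a contradiction.

**Step 2.** Call a period $t$ *balanced* if

$$(\beta_{t+1}-\beta_t)/a=(\alpha_t-\alpha_{t+1})/b>0. \tag{10}$$

*If $t$ is balanced, $1\le\tau\le t$ and $\theta\in J_\tau\cap J_t$, then*

$$u_{\tau-1},\,u_\tau<\theta<v_{\tau-1},\,v_\tau. \tag{11}$$

Apply Step 1 to $\alpha_{t+1}\to\alpha_t$. The forward part of the path reaches an index of at least $t+1$, and its labels are at most $\alpha_{t+1}<\theta\le\beta_\tau$. It therefore avoids the node $\beta_\tau$ and must use $u_{\tau-1}\to u_\tau$. This gives the left inequalities.

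Next apply Step 1 to $\beta_t\to\beta_{t+1}$. The backward part starts at an index of at least $t+1$, and its labels are at least $\beta_{t+1}>\theta\ge\alpha_\tau$. It avoids the node $\alpha_\tau$, which in Case E implies $\tau\ge2$. Hence it uses $v_\tau\to v_{\tau-1}$, and the right inequalities follow.

**Step 3.** Keep only the arcs of $H$ whose ends have equal labels, and call the resulting weakly connected components *classes*. A class is *fractional* if its label lies strictly between 0 and 1.

*There are at most as many fractional classes as balanced periods.*

Shift each fractional class by its own small amount. Preserving the equality in (10) imposes one homogeneous equation for each balanced period. If there were more fractional classes than equations, some nonzero shift would satisfy them all. Small multiples of it, of either sign, would give labellings.

Along this segment every rise is affine, and zero rises stay zero. Each $\rho(J_t,J_{t+1})$ is the larger of two scaled rises. It too is affine, because ties between the two are preserved. So $\Phi$ and the total rise are affine on the segment, and by minimality they are constant. This contradicts the choice of an extreme point.

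**Step 4.** Let $t$ be balanced, and consider the class of $\alpha_t$ or of $\beta_t$. Its label $\theta$ satisfies $\alpha_{t+1}<\theta<\beta_{t+1}$, so the class is fractional.

The only $u$- or $v$-nodes adjacent to $\alpha_\tau$ or $\beta_\tau$ are those in (11). It follows that the class contains only $\alpha$- and $\beta$-nodes and that its largest index is $t$. Different balanced periods thus give different classes.

By Step 3, each balanced period gives exactly one class, and there are no other fractional classes. In particular, all $u_t$ and $v_t$, as well as $\alpha_{n+1}$ and $\beta_{n+1}$, are 0 or 1.

If $t$ is balanced, then $\alpha_t=\beta_t$, and (10) shows that this value is $\omega(J_{t+1})$. So (6) holds.

If $t$ is not balanced and $\theta$ is a fractional endpoint of $J_t$, then the class of that endpoint reaches a later balanced period. Hence $\alpha_t=\alpha_{t+1}=\theta$ or $\beta_t=\beta_{t+1}=\theta$. This gives (5) when $\alpha_t<\beta_t$, and (6) when $\alpha_t=\beta_t$. □

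## 4. Facets and separation

The following observation is used in the proofs of Theorems 2 and 4.

**Remark 2.** Let $D'$ be a subnetwork of $D$ in which every node lies on a path from $h_1$ to the sink. Suppose that all these paths have the same cost under arc costs $c$. Then all paths in $D'$ from any given node to the sink have the same cost. Using these costs as multipliers of the flow balance equations, we can make $c$ vanish on $D'$. The equation of node $(1,0)$, which is not in $D'$, then makes $c$ vanish on $r^1_1$ too.

**Proof of Theorem 2.** Obtain $D'$ by deleting the nodes $(1,0)$ and $(2,0)$ and the arcs $e_1$, $r^2_n$ and $e_2,e_4,\dots,e_{2L}$. The path from $h_1$ through $(1,1),\dots,(1,n)$ to the sink remains. For $2\le t\le n$, node $h_t$ lies between $(1,t-1)$ and $(1,t)$, and each $(2,t)$ lies between $h_t$ and $h_{t+1}$. So every node of $D'$ lies on a path from $h_1$ to the sink. A tail in $D'$ contributes nothing to the left side of (7), and all tails below are taken in $D'$.

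Let $\sum_g c(g)f_g+\sum_g\sigma(g)\bar f_g=c_0$ hold on the face defined by (7). We reduce it to $0=0$ using valid equations and a multiple of (7).

Since $y^2_1=r^2_1=0$ on $X$, we may take $c=0$ on these two arcs. The plans in which the first lot is sold in period 1 are tight for every tail. By Remark 2, we may therefore take $c=0$ on $D'$ and on $r^1_1$. Subtracting a multiple of (7), we also obtain $c_0=0$.

The plan that buys $b$ units of product 1 in period 1 and does nothing else is tight. It stays tight if we raise any set-up variable absent from (7). So $\sigma$ vanishes on all the corresponding arcs.

Each fork in the table is tight, and gives the equation shown. Here $2\le t\le n-1$. Holding arcs and arcs entering the sink are not listed. Rows 5 and 6 also define $\beta'_t$ and $\alpha'_t$.

| | $P$ | $Q$ | Condition | Equation |
|---|---|---|---|---|
| 1 | $y^1_1$ | none | | $c(y^1_1)=0$ |
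| 2 | none | $x^1_1$ | | $\sigma(x^1_1)=0$ |
| 3 | none | $x^2_1,y^2_n$ | | $\sigma(y^2_n)=0$ |
| 4 | none | $x^2_1$ | | $c(r^2_n)=0$ |
| 5 | $y^1_t,x^2_t$ | $x^2_1$ | | $b\sigma(y^1_t)=-b\sigma(x^2_t)=:\beta'_t$ |
| 6 | none | $x^2_1,y^2_t,x^1_t$ | | $a\sigma(x^1_t)=-a\sigma(y^2_t)=:\alpha'_t$ |
| 7 | $y^1_t$ | $x^2_1,y^2_t$ | $t$ even | $\alpha'_t=\beta'_t$ |
| 8 | $y^1_t,e_t,x^2_{t+1}$ | $x^2_1$ | $\beta_t<1$ | $\beta'_{t+1}=\beta'_t+a\,c(e_t)$ |
| 9 | none | $x^2_1,y^2_t,e_t,x^1_{t+1}$ | $\alpha_t>0$ | $\alpha'_{t+1}=\alpha'_t-b\,c(e_t)$ |
| 10 | $y^1_2$ | $e_1$ | | $\beta'_2+b\,c(e_1)=0$ |

If $\beta_t=1$, then $\bar x^2_t$ is absent from (7), so $\beta'_t=0$. Likewise $\alpha_t=0$ gives $\alpha'_t=0$. In particular $\alpha'_{n-1}=\beta'_{n-1}=0$.

Suppose that $\alpha'_{t+1}=\beta'_{t+1}=0$. For even $t$, rows 7–9 give $c(e_t)=\alpha'_t=\beta'_t=0$. For odd $t$, we already have $c(e_t)=0$, and each of $\alpha'_t,\beta'_t$ vanishes either by the preceding paragraph or by rows 8 and 9. Downward induction and row 10 now show that all coefficients vanish. Raising an unused set-up that occurs in (7) makes the inequality strict, so (7) defines a facet.

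Doing nothing is feasible for every set-up vector. Hence no valid equation involves set-up variables, and their coefficients in a facet are unique up to scaling.

Always choosing $[0,\theta_j]$ gives $\theta_1=(b/B)^L$, which is the ratio of the coefficients of $w^1_2$ and $w^1_{n-1}$. Always choosing $[\theta_j,1]$ gives $1-\theta_1=(a/B)^L$, which is the ratio for $w^2_2$ and $w^2_{n-1}$. This proves the lower bound.

In an admissible labelling, a new value arises only as the centre of an interval of positive length. This cannot happen in two consecutive periods. Each occurrence divides the smallest positive distance of a label from $\{0,1\}$ by at most $\kappa$, starting from 1. So the nonzero set-up coefficients in (4) lie between $\kappa^{-n/2}$ and $\kappa$. The upper bound follows from Theorem 1. □

**Proof of Theorem 3.** First check (1)–(2). Write $\pi_t=(u_t,v_t)$ and $\phi_t=\phi_t(\pi_{t-1},\pi_t,J_t)$, where $\phi_{n+1}$ ignores its second argument. Regard intervals as points of the triangle $0\le\alpha\le\beta\le1$, whose corners are $\{0\}$, $\{1\}$ and $[0,1]$. For binary $\pi'$ and $\pi$, the function $\phi_t(\pi',\pi,\cdot)$ is affine on this triangle.

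Rules (5)–(6) say that $J_t=M(J_{t+1})$ for one of nine affine maps $M$ of the triangle into itself. For each of them, $\rho(M(J),J)$ is affine in $J$. It is zero for the four maps in (5), and for the five maps in (6) it equals, in order,

$$\beta/a,\quad(1-\alpha)/b,\quad(\beta-\alpha)/a,\quad(\beta-\alpha)/b,\quad(\beta-\alpha)/B.$$

Consider the twelve states $(\pi,J)$ with $\pi$ binary and $J$ a corner. Put $G_1(\pi,J)=0$ if $(\pi_0,J_1)=(\pi,J)$ meets the initial conditions of a labelling, and $G_1(\pi,J)=\infty$ otherwise. Compute

$$F_t(\pi,J)=\min_{\pi'\in\{0,1\}^2}\{G_t(\pi',J)+\phi_t(\pi',\pi,J)\},$$

$$G_{t+1}(\pi,J)=\min_M\{F_t(\pi,M(J))+\rho(M(J),J)\,e_t\}.$$

Here $F_t$ and $G_t$ are extended from the corners by barycentric interpolation, with $0\cdot\infty=0$. Let $\Phi^*$ be the least value of $F_{n+1}$.

For fixed $\pi'$ or $M$, the inequalities "$\le$" implied by these recursions hold at the corners, and therefore on the whole triangle. Adding them along an admissible labelling gives $\Phi^*\le\Phi$. If $\Phi^*\ge1$, Theorem 1 shows that the point is in the hull.

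If $\Phi^*<1$, trace the minimizing choices backwards. The only interval other than a corner that can appear is $\{b/B\}$. Replace it by $\{1\}$ with probability $b/B$ and by $\{0\}$ otherwise. The distribution on the twelve states can be updated with $O(1)$ operations per period.

The expected labels form a labelling. By convexity of $\phi_t$ and $\rho$ in the labels, it has $\Phi\le\Phi^*<1$. Its inequality is valid by Proposition 2. Selecting the smaller term of each minimum gives a violated linear inequality. □

## 5. More than two products

Rule (6) makes a label an average of later labels only. Additional products can carry labels across many periods, and this allows arbitrary systems of averaging equations.

**Proposition 5.** *Every nonempty rational polytope is affinely isomorphic to a set*

$$\Theta=\{\theta\in[0,1]^m:\ \theta_1=0,\ \theta_2=1,\ \ \theta_l-\theta_i=\theta_i-\theta_j\ge0\ \text{ for }(i,j,l)\in\mathcal T\},$$

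*where each triple in $\mathcal T$ has distinct entries with $i\ge3$, $j\ne2$ and $l\ne1$.*

**Proof.** Up to affine isomorphism the polytope is $\{\xi\ge0:A\xi=2^{-N}d\}$, with $A$ and $d$ integral and $N$ arbitrary. Move negative terms to the other side, write integer multiples as repeated sums, and introduce a variable for each partial sum. Every equation then has the form $\xi+\xi'=\xi''$, where each symbol is a variable, 0 or $2^{-N}$. Choose $N\ge2$ so large that all variables are at most $1/2$ on the polytope.

A triple states that one number is the midpoint of an ordered pair. The constants $1/2,\dots,2^{-N}$ are successive midpoints, starting from the pair $(0,1)$. For each equation introduce new variables $\eta$ and $\eta'$. Require that $1/2$ be the midpoint of $(\xi',\eta)$, and that $\eta'$ be the midpoint of both $(\xi,1)$ and $(\xi'',\eta)$.

These conditions give $\eta=1-\xi'$, $\eta'=(1+\xi)/2$ and $\xi+\xi'=\xi''$. The order conditions hold because $\xi,\xi',\xi''\le1/2$. □

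**Proof of Theorem 4.** Take $\Theta$ isomorphic to a rational polar of the given polytope, and use one product for each coordinate. The horizon consists, in this order, of:

- a first period;
- an opening period for each $i\ge3$;
- a period for each triple;
- a closing period for each $i\ge3$;
- a last period.

The table lists the products that may be traded in each period. A number in parentheses is a weight $\sigma_g$ on the corresponding arc, depending on $\theta\in\Theta$.

| Period | Sales | Purchases | Interval at $h_t$ |
|---|---|---|---|
| first | $1$ | $1\ (1)$, $\ 2$ | $\{1\}$ |
| opening $i$ | $1\ (\theta_i)$, $\ 2\ (1-\theta_i)$ | $i$ | $\{\theta_i\}$ |
| triple $(i,j,l)$ | $i\ (\theta_l-\theta_i)$ | $j$, $\ l$ | $[\theta_j,\theta_l]$ |
| closing $i$ | $i$ | $1\ (\theta_i)$, $\ 2\ (1-\theta_i)$ | $\{\theta_i\}$ |
| last | $2\ (1)$ | none | $\{0\}$ |

Besides these arcs, keep $e_n$, $y^1_{n+1}$ and all holding arcs of product 1. For every other product, keep the holding arcs between its first listed purchase and its last listed sale. Let $F$ be the face on which all other flows are 0 and all set-ups of unweighted arcs are 1.

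For $\theta\in\Theta$, the inequality

$$y^1_1+\sum_{g\text{ weighted}}\sigma_g\bar f_g\ge1 \tag{12}$$

is valid on $F$. To see this, give the nodes of product $i$ the interval $\{\theta_i\}$, and give the sink $\{0\}$. A kept arc carrying a single lot contributes at least the increase of the upper endpoint along it, and at least the decrease of the lower endpoint. Summing along a fork, as in Proposition 2, gives (12).

Let $G$ be the smallest face containing the following plans, with all possible tails in the kept network. In (c)–(f) the second lot is filled with product 2 in the first period.

- (a) The first lot is sold in the first period.
- (b) The second lot is filled with product 1 in the first period.
- (c) Nothing further is traded before the last period.
- (d) Both lots are sold in the opening period of $i$.
- (e) One lot moves to product $i$ in its opening period and joins the other lot in its closing period.
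- (f) For a triple $(i,j,l)$, one lot moves to $i$ in its opening period. In the period of the triple it moves to $l$ if it is the first lot, and to $j$ if it is the second. Unless it has thereby joined the other lot, it does so in the closing period of its new product.

All these plans satisfy (12) with equality for every $\theta\in\Theta$.

Conversely, take an inequality that is valid on $F$ and tight on $G$. Apply Remark 2 to the kept network without $(1,0)$. By (a), the inequality can be written as

$$\lambda y^1_1+\sum_{g\text{ weighted}}\sigma'_g\bar f_g\ge\lambda.$$

Each weighted arc is avoided by a plan in (b) or (c). Raising its set-up shows that $\sigma'\ge0$, and also that $\sigma'$ is determined by the slack of the inequality as a function on $F$.

Put $\theta'_1=0$ and $\theta'_2=\lambda$. For $i\ge3$, let $\theta'_i$ be the coefficient on the sale of product 1 in the opening period of $i$. Plans (b)–(e) force the coefficients outside the triple periods to be those in the table, with $\theta'$ in place of $\theta$ and $\lambda$ in place of 1. Plans (f) force the coefficient for a triple to equal both $\theta'_l-\theta'_i$ and $\theta'_i-\theta'_j$. Since $\sigma'\ge0$, we obtain $\lambda\ge0$ and $\theta'\in\lambda\Theta$.

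Thus the affine functions that are nonnegative on $F$ and vanish on $G$ form a cone over $\Theta$. The faces of this cone correspond, in reverse order, to the faces between $G$ and $F$. Hence the interval from $G$ to $F$ is the face lattice of the polar of $\Theta$. □

**Proof of Theorem 5.** For the upper bound, use states $(K,\nu)$, where $K$ is a nonempty set of lots and $\nu$ is a node of $D$. A state can be produced by three kinds of operation:

- moving $K$ along an arc into $\nu$;
- merging two states at $\nu$ whose sets partition $K$;
- starting a single lot at its source.

There are $O(3^kmn)$ operations. Give each a nonnegative variable. Require the state with all lots at the sink to be produced once, and every other state to be produced as often as it is consumed. Let $\xi^K_g$ be the variable for moving $K$ along $g$, and let $S(K)$ be the total size of $K$. Add

$$f_g=\sum_KS(K)\,\xi^K_g\ \text{ on all arcs},\qquad\sum_K\xi^K_g\le\zeta_g\le1\ \text{ on set-up arcs}.$$

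Every extreme point of $\operatorname{conv}(X)$ extends to a solution. Conversely, given a solution, unfold the final state backwards, choosing operations with probabilities proportional to their variables. By induction in reverse topological order, the expected number of uses of each operation equals its variable. The outcome is a feasible flow with mean $f$, and it uses $g$ with probability at most $\sum_K\xi^K_g$. Remark 1 applies.

For the lower bound, take $B=k$, $S_1=\dots=S_k=1$ and $S_{k+1}=0$, with one period for each edge of the complete graph on $\{1,\dots,k\}$. Consider the face on which the following nonnegative quantities vanish:

- $e_t$ for all $t$;
- $x^i_t$ and $s^i_n$ for $i\le k$;
- $y^i_t$ whenever $i$ is not an end of edge $t$.

On this face every lot is sold, and each sale forces a purchase of product $k+1$. So the edges with $z^{k+1}_t=1$ cover all vertices, and every edge cover occurs. The further face $\sum_tz^{k+1}_t=k/2$ therefore projects onto the perfect matching polytope. Every extended formulation of that polytope has size $2^{\Omega(k)}$ (Rothvoss [14]), and passing to faces and projections does not increase the size needed.

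Finally, replace the edges by the triples of an instance of Exact Cover by 3-Sets, which is NP-complete [15]. Minimize $\sum_tz^{k+1}_t$ plus $k$ times the sum of the quantities listed above. The extreme points are integral, so the optimum is at most $k/3$ if and only if an exact cover exists. All data are polynomially bounded. □

## 6. Final remarks

The one-product polytope is the face of Case E on which all variables of product 2 vanish. On this face, take $u\equiv0$, $J_\tau=\{1\}$ for $\tau\le t$ and $J_\tau=\{0\}$ afterwards. Then (4) becomes

$$\sum_{\tau\le t}\big(\langle y^1_\tau\rangle_a+\langle x^1_\tau\rangle_b\big)+e_t/b\ge1.$$

After substituting for $e_t$, this is

$$\sum_{\tau\le t}x^1_\tau\le\sum_{\tau\le t}\min\{x^1_\tau,bz^1_\tau\}+\sum_{\tau\le t}\min\{y^1_\tau,aw^1_\tau\},$$

which is the flow cover inequality (26) of [4].

The source of the new inequalities is visible in (8). With one product, only the initially empty lot can use a space arc before the lots meet. With two products either lot can do so. The constraint $ap_g+bq_g\le e_t$ then couples them, and its two weights give the centre in (6).

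We have not obtained a description in the original variables for two products when $S_0$, $S_1$ and $S_2$ are all positive, or for three products with two lots. Theorem 5 gives formulations of size $O(n)$ in both cases. The two-product version of the variant of [4] that forbids buying and selling in the same period also remains open.
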